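# Dual Principal Component Pursuit without Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the $\ell_1$ problem of Dual Principal Component Pursuit (DPCP) returns a normal to a $d$-dimensional subspace of $\mathbb R^D$, given $N$ inliers and $M$ outliers. We first prove a deterministic condition that contains the global optimality theorems of Tsakiris and Vidal and of Zhu et al. We then consider arbitrary inliers and arbitrary outliers in random relative orientation, and determine the breakdown point for every inlier configuration, up to absolute constants. For well spread inliers, the tolerated ratio $M/N$ is of order $\sqrt{(D-d)/d}$, whereas the earlier conditions guarantee only $1/\sqrt d$ for arbitrary outliers. We find the exact asymptotic constant for the non-convex problem when $d=o(D)$, and for its linear programming relaxation whenever $D-d\to\infty$.

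## 1. Introduction

Principal Component Analysis fits a subspace by least squares, and so it is easily misled by outliers. Tsakiris and Vidal [1] proposed to look instead for a normal vector to the subspace, by minimizing the sum of the distances from the data to a hyperplane. Their main theorem [1, Theorem 2] gives a condition under which every global minimizer is such a normal. Zhu et al. [2] later sharpened it.

Both conditions compare two worst-case quantities: the largest deviation of the outliers from uniformity, and the mass of the inliers along their weakest direction. They allow many outliers if these are nearly uniform. If the outliers cluster, they allow only $M/N=O(1/\sqrt d)$, however large $D$ is, and still less if the inliers are poorly conditioned.

In this paper we show that these limitations come from exceptional alignments between inliers and outliers. For most orientations, the worst-case quantities can be replaced by averages. This gains a factor of order $\sqrt{D-d}$ for clustered outliers, and a further factor of up to $\sqrt d$ for poorly conditioned inliers. A matching construction shows that no further gain is possible beyond constants.

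## 2. Problem Formulation

### 2.1. Data Model

The inliers are the unit columns of $\mathcal X\in\mathbb R^{D\times N}$. They span a subspace $\mathcal V$ of dimension $1\le d<D$. We write $\mathcal W=\mathcal V^\perp$ and $k=D-d$. The outliers are the unit columns $o_1,\dots,o_M$ of $\mathcal O$. No general position is assumed.

We say that the data are in *random orientation* if $\mathcal X=R\mathcal X_0$, where $\mathcal X_0$ and $\mathcal O$ are arbitrary and fixed, and $R$ is a uniformly random orthogonal matrix. Theorem 1 below is deterministic. All the other theorems assume random orientation.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, $\mathbb S(\mathcal U)$ is the unit sphere of a subspace $\mathcal U$, and $\pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. The letter $C$ denotes absolute constants that may change between occurrences.

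### 2.2. Computational Formulation

The DPCP problem is
$$\min_{\|b\|=1} f(b),\qquad f(b):=\|\mathcal X^\top b\|_1+F(b),\qquad F(b):=\|\mathcal O^\top b\|_1. \tag{1}$$
For a fixed unit vector $n_0$, the first of the linear programs by which [1] relaxes it is
$$\min_{\langle b,n_0\rangle=1} f(b). \tag{2}$$
Either problem *succeeds* if all of its global solutions lie in $\mathcal W$.

**Problem 1.** *Given the inlier configuration, find the breakdown point $M^\ast$: the least $M$ for which some set of $M$ outliers makes (1) fail with probability greater than $1/10$.*

**Problem 2.** *For well spread inliers, what is the critical ratio $M/N$ for (1) and for (2)?*

## 3. Related Work

### 3.1. Global Optimality in DPCP

Let $c_n$ be the mean of $|\theta_1|$ for $\theta$ uniform on $\mathbb S^{n-1}$, so that $c_n\sim\sqrt{2/(\pi n)}$. Put
$$o_b=\tfrac1M\,\mathcal O\operatorname{Sign}(\mathcal O^\top b),\qquad \epsilon_{\mathcal O}=\max_{\|b\|=1}\|o_b-c_Db\|,\qquad r_{\mathcal X}=\min_{u\in\mathbb S(\mathcal V)}\|\mathcal X^\top u\|_1 .$$
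The last quantity is the permeance statistic of [8]. The inlier analogue $\epsilon_{\mathcal X}$ of $\epsilon_{\mathcal O}$ satisfies $r_{\mathcal X}\ge N(c_d-\epsilon_{\mathcal X})$. Theorem 2 of [1] proves that (1) succeeds under
$$2M\epsilon_{\mathcal O}<N(c_d-\epsilon_{\mathcal X}), \tag{3}$$
together with general position and a second inequality involving circumradii. The strongest deterministic result that we know for (1) is [2, Theorem 1], which requires
$$(M\eta_{\mathcal O}+D)^2+\Big(\max_{\|b\|=1}F(b)-\min_{\|b\|=1}F(b)\Big)^2<r_{\mathcal X}^2,\qquad \eta_{\mathcal O}:=\max_{\|b\|=1}\|(I-bb^\top)o_b\|. \tag{4}$$
For uniformly sampled data, (4) allows $M$ to grow quadratically in $N$. The extensions to noise [3] and to several normals [4, 5] use statistics of the same kind.

Suppose, however, that half of the outliers lie within $60^\circ$ of one direction. Then $\max F\ge M/4$, while the mean of $F$ on the sphere is $Mc_D$. For large $D$, both (3) and (4) then force $M=O(r_{\mathcal X})$, and always $r_{\mathcal X}\le Nc_d$.

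Adversarial outliers are studied in [6], and outliers in general position in [7]. Those works recover all of $\mathcal V$, by other estimators. That is a stronger goal than finding a normal, so their thresholds are not directly comparable to ours. Programs of the form (2) were analyzed for random subspaces containing sparse vectors in [9, 10].

### 3.2. Connections with Convex Geometry

We use the low $M^\ast$ estimate for random sections of convex bodies, due to Milman and to Pajor and Tomczak-Jaegermann [11], in Gordon's sharp form [12]. We also use Talagrand's chaining theorem [14], together with a symmetry argument for increments due to Schechtman [13]. Bounding difference quotients by a maximal function is a standard device in Sobolev spaces [15]. We apply it on the Grassmannian to handle the non-convexity of (1).

## 4. Theoretical Analysis

We introduce the relevant convex bodies in Section 4.1, then treat (1) and (2) in Sections 4.2 and 4.3. The proofs are in Section 5.

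### 4.1. A Convex-Geometric Perspective

For a set $A$, write $h_A(v)=\sup_{y\in A}\langle y,v\rangle$ and $\operatorname{rad}A=\sup_{y\in A}\|y\|$. The two terms of $f$ are the support functions of the zonotopes $Z_{\mathcal X}=\mathcal X[-1,1]^N$ and $Z_{\mathcal O}=\mathcal O[-1,1]^M$. The first zonotope is the unit ball of the following norm on $\mathcal V$:
$$\|y\|_{\mathcal X}=\max_{u\in\mathcal P}\langle y,u\rangle,\qquad \mathcal P:=\{u\in\mathcal V:\|\mathcal X^\top u\|_1\le1\}.$$
Let $\theta$ be uniform on $\mathbb S(\mathcal V)$ and set $\mu_{\mathcal X}=\mathbb E\|\theta\|_{\mathcal X}$. The law of $\|\theta\|_{\mathcal X}$ does not depend on the orientation. Since $\mathcal P$ is symmetric and has radius $1/r_{\mathcal X}$,
$$c_d/r_{\mathcal X}\le\mu_{\mathcal X}\le 1/r_{\mathcal X}. \tag{5}$$
The upper bound is approached by well spread inliers, and the lower bound by inliers with one very weak direction.

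**Definition 1.** *Let $m=\min_{w\in\mathbb S(\mathcal W)}F(w)$, and let $\mathcal K$ be the closed convex hull of $\{Mo_b-mb:\|b\|=1\}$.*

The body $\mathcal K$ is compact and symmetric, and $\mathcal K\subset Z_{\mathcal O}+m\mathbb B$.

### 4.2. The Non-Convex Problem

**Theorem 1.** *If $\|y\|_{\mathcal X}<1$ for every $y\in\mathcal K\cap\mathcal V$, then (1) succeeds. In particular, it succeeds if $\operatorname{rad}(\mathcal K\cap\mathcal V)<r_{\mathcal X}$.*

This contains both earlier theorems. Since $F(b)=M\langle o_b,b\rangle$, we have $|m-Mc_D|\le M\epsilon_{\mathcal O}$, and hence
$$\operatorname{rad}\mathcal K\le 2M\epsilon_{\mathcal O}. \tag{6}$$
Also, $\|Mo_b-mb\|^2=M^2\|(I-bb^\top)o_b\|^2+(F(b)-m)^2$. Thus each of (3) and (4) implies $\operatorname{rad}\mathcal K<r_{\mathcal X}$. The circumradius and general position hypotheses of [1] are therefore unnecessary, as is the term $D$ in (4). The larger gain is that only a *section* of $\mathcal K$ matters, and sections are usually much smaller than the body.

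Our main result also replaces the weakest inlier direction by an average.

**Theorem 2.** *For all inliers and all outliers in random orientation,*
$$\mathbb P\big[(1)\text{ fails}\big]\le 8\exp\left(-\frac{1}{C\,M\,\mu_{\mathcal X}\min\{\epsilon_{\mathcal O},\,c_k\}}\right).$$

Compare this with (3). The inlier quantity $N(c_d-\epsilon_{\mathcal X})$ has been replaced by $1/\mu_{\mathcal X}$, which is at least as large. The discrepancy $\epsilon_{\mathcal O}$ has been capped at $c_k\asymp1/\sqrt{D-d}$, however non-uniform the outliers are. The next theorem shows that $c_k$ and $\mu_{\mathcal X}$ are the right quantities.

**Theorem 3.** *For every $M$ and $n_0$ there is a set of $M$ outliers with the following property. For every inlier configuration and every $\delta\in(0,1)$, the probability that (1) has even one global solution in $\mathcal W$ is at most*
$$\mathbb P\Big[\big((1-\delta)Mc_k-4\sqrt M\big)\,\|\theta\|_{\mathcal X}\le1\Big]+\frac{2}{\delta^2(D+2)} .$$
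*The same bound holds for (2).*

These outliers are spread evenly over a subspace of dimension exactly $D-d$. Theorems 2 and 3 together solve Problem 1.

**Corollary 1.** *For all $1\le d<D$ and every inlier configuration,*
$$C^{-1}\Big(k+\frac{\sqrt k}{\mu_{\mathcal X}}\Big)\le M^\ast\le C\Big(k+\frac{\sqrt k}{\mu_{\mathcal X}}\Big).$$

Some assumption on the orientation is necessary. Let $u_0$ attain $r_{\mathcal X}$ and let $w_0\in\mathbb S(\mathcal W)$. Take as outliers an orthonormal basis of $\mathcal W\cap w_0^\perp$ and $q>r_{\mathcal X}$ copies of $u_0\cos\alpha+w_0\sin\alpha$. For small $\alpha>0$ we get $m=q\sin\alpha$, while $f(w_0\cos\alpha-u_0\sin\alpha)=r_{\mathcal X}\sin\alpha$. So $k+\lfloor r_{\mathcal X}\rfloor$ outliers placed with knowledge of the inliers defeat (1).

Working with $r_{\mathcal X}$ in place of $1/\mu_{\mathcal X}$, we also obtain explicit constants.

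**Theorem 4.** *Let the outliers be arbitrary.*

*(a) If $0<\varepsilon<1$ and $(2+\varepsilon)Mc_k<(1-\varepsilon)r_{\mathcal X}$, then (1) succeeds with probability at least $1-2e^{-\varepsilon^2k/8}$.*

*(b) Fix $\nu\in(0,1)$ and $\kappa>1+3\sqrt\nu$. Along any sequence of instances with $D\to\infty$, $d\le\nu D$ and $\kappa Mc_k\le r_{\mathcal X}$, the probability that (1) succeeds tends to one.*

### 4.3. The Convex Relaxation

**Theorem 5.** *For all inliers and outliers, every fixed $n_0$ and every $\varepsilon\in(0,1)$,*
$$\mathbb P\big[(2)\text{ succeeds}\big]\ge\mathbb P\big[Mc_k\|\theta\|_{\mathcal X}<1-\varepsilon\big]-2e^{-\varepsilon^2k/8}.$$

Thus one linear program suffices, and no condition on the angle between $n_0$ and $\mathcal V$ is imposed. The leading constant agrees with that of Theorem 3 for every inlier configuration. For Problem 2 we obtain the following.

**Corollary 2.** *Consider a sequence of instances with $k\to\infty$ and $N^2/(dk)\to\infty$, in which $\|\mathcal X^\top u\|_1=(1+o(1))Nc_d$ uniformly on $\mathbb S(\mathcal V)$. Suppose that*
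$$\frac{M}{N}=(t+o(1))\,\frac{c_d}{c_{D-d}}$$
*for a constant $t>0$. Then each of the following holds with probability tending to one.*

1. *If $t<1$, then (2) succeeds, whatever the outliers.*
2. *If $t<1/2$, or if $t<1$ and $d/D\to0$, then (1) succeeds, whatever the outliers.*
3. *If $t>1$, then both (1) and (2) fail for a suitable choice of outliers.*

When $d\to\infty$, the ratio $c_d/c_{D-d}$ is asymptotic to $\sqrt{(D-d)/d}$. For example, at $d=0.9D$ it tends to $1/3$, while the ratio that (3) and (4) allow for clustered outliers tends to zero.

## 5. Proofs

We write $\lambda=\operatorname{rad}(\mathcal K\cap\mathcal V)$ and $x_+=\max\{x,0\}$.

### 5.1. Proof of Theorem 1

For $b\in\mathbb R^D$ and $u\in\mathcal V$, define
$$\Psi(b)=F(b)-m\|b\|,\qquad \Lambda(u)=\sup_{w\in\mathcal W}\big(-\Psi(u+w)\big),\qquad T=\sup_{u\in\mathcal P}\Lambda(u).$$

**Lemma 1.** *The function $\Lambda$ is positively homogeneous, $\Lambda(0)=0$, and*
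$$|\Lambda(u)-\Lambda(u')|\le h_{\mathcal K\cap\mathcal V}(u-u')\le\lambda\|u-u'\|.$$
*If $T<1$, then (1) succeeds.*

*Proof.* Homogeneity is inherited from $\Psi$, and $\Lambda(0)=0$ because $\Psi\ge0$ on $\mathcal W$. Off the hyperplanes $o_j^\perp$, the function $\Psi$ is differentiable with gradient in $\mathcal K$. Integrating along segments that start off these hyperplanes, and then using continuity, gives
$$\Psi(b+v)-\Psi(b)\le h_{\mathcal K}(v)\qquad\text{for all }b,v\in\mathbb R^D. \tag{7}$$
Since $\mathcal K$ is compact and convex, the minimax theorem gives
$$\inf_{z\in\mathcal W}h_{\mathcal K}(u+z)=\max_{y\in\mathcal K}\,\inf_{z\in\mathcal W}\langle y,u+z\rangle=h_{\mathcal K\cap\mathcal V}(u). \tag{8}$$
By (7), for $w,z\in\mathcal W$,
$$-\Psi(u+w)\le-\Psi(u'+w+z)+h_{\mathcal K}(u'-u+z)\le\Lambda(u')+h_{\mathcal K}(u'-u+z).$$
Take the infimum over $z$ and the supremum over $w$, and use the symmetry of $\mathcal K$. This shows that $\Lambda$ is finite and proves the Lipschitz bound.

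Finally, let $b=u+w$ be a unit vector with $0\ne u\in\mathcal V$ and $w\in\mathcal W$. If $T<1$, then
$$f(b)=m+\|\mathcal X^\top u\|_1+\Psi(b)\ge m+(1-T)\|\mathcal X^\top u\|_1>m,$$
whereas $f$ attains the value $m$ on $\mathbb S(\mathcal W)$. ∎

The lemma gives $T\le\max_{u\in\mathcal P}h_{\mathcal K\cap\mathcal V}(u)=\max_{y\in\mathcal K\cap\mathcal V}\|y\|_{\mathcal X}$, which proves Theorem 1. ∎

### 5.2. Probabilistic Tools

Let $g$ denote a standard Gaussian vector, and let $\omega(A)=\mathbb E\,h_A(g)$. Put $a_n=\mathbb E\|g\|$ in dimension $n$, so that $a_nc_n=\sqrt{2/\pi}$ and $n/2\le a_n^2\le n$. We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm. We use four known results.

**(G)** [12] For closed $S\subset\mathbb S^{D-1}$, a uniformly random subspace of codimension $k$ meets $S$ with probability at most $\exp(-(a_k-\omega(S))_+^2/2)$. This is Gordon's inequality $\mathbb E\min_{y\in S}\|\Gamma y\|\ge a_k-\omega(S)$, for a standard Gaussian $k\times D$ matrix $\Gamma$, combined with Gaussian concentration.

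**(S)** [16] If $\phi$ is 1-Lipschitz on $\mathbb S^{n-1}$ and $n\ge2$, then $\mathbb E\,e^{s(\phi-\mathbb E\phi)}\le e^{s^2/(2(n-1))}$ for all real $s$.

**(T)** [14] Let $(Y_u)$ be a continuous process on a compact set $A\ni0$, with $Y_0=0$ and $\|Y_u-Y_v\|_{\psi_2}\le\sigma\|u-v\|$. Then $\|\sup_A|Y_u|\|_{L^p}\le C\sigma(\omega(A)+\sqrt p\operatorname{rad}A)$ for $p\ge1$.

**(L)** [18] For any norm $\|\cdot\|_\ast$ and any $s>0$, $\mathbb P[\|g\|_\ast\le s\,\mathbb E\|g\|_\ast]\le Cs$.

We also use the following consequence of random orientation.

**(R)** Given $\mathcal V$, the inliers are uniformly rotated within $\mathcal V$. Hence, if $y\in\mathcal V$ is determined by $\mathcal V$, the conditional law of $\|y\|_{\mathcal X}$ is that of $\|y\|\,\|\theta\|_{\mathcal X}$.

Note that $m$, $\mathcal K$, $\lambda$ and $\Lambda$ are determined by $\mathcal V$.

**Lemma 2.** *Let $0<\varepsilon<1$ and $\beta\ge0$. Each inequality below fails with at most the indicated probability.*

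| | Inequality | Failure probability |
|---|---|---|
| (i) | $\operatorname{rad}((Z_{\mathcal O}+\beta Mc_D\mathbb B)\cap\mathcal V)\le\frac{1+\beta}{1-\varepsilon}Mc_k$ | $e^{-\varepsilon^2k/4}$ |
| (ii) | $\operatorname{rad}((Z_{\mathcal O}+\mathbb Rn_0)\cap\mathcal V)\le\frac{1}{1-\varepsilon}Mc_k$ | $2e^{-\varepsilon^2k/8}$ |
| (iii) | $m\le(1+\varepsilon)Mc_D$ | $e^{-\varepsilon^2k/8}$ |
| (iv) | $\lambda\le\frac{2+\varepsilon}{1-\varepsilon}Mc_k$ | $2e^{-\varepsilon^2k/8}$ |

*Proof.* The width of $Z_{\mathcal O}$ is the same for every set of $M$ outliers:
$$\omega(Z_{\mathcal O})=\mathbb EF(g)=M\sqrt{2/\pi}=Mc_ka_k=Mc_Da_D.$$
In (i) and (ii), let $A$ be the convex set that is intersected with $\mathcal V$, let $\rho$ be the right-hand side, and let $S=(A/\rho)\cap\mathbb S^{D-1}$. Since $0\in A$, failure implies that $\mathcal V$ meets $S$.

In (i), $\omega(S)\le\omega(A)/\rho=(1-\varepsilon)a_k$, and (G) applies.

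In (ii), $S\subset\rho^{-1}\pi_{n_0^\perp}Z_{\mathcal O}+[-1,1]n_0$, so $\omega(S)\le(1-\varepsilon)a_k+1$. Apply (G) and the inequality $(x-1)_+^2\ge x^2/2-1$.

For (iii), averaging $F$ over $\mathbb S(\mathcal W)$ gives $m\le c_k\sum_j\|\pi_{\mathcal W}o_j\|$. Each summand has the law of a 1-Lipschitz function on $\mathbb S^{D-1}$ with mean $a_k/a_D=c_D/c_k$. By convexity of the exponential, the average of the summands also satisfies the bound in (S). The failure probability is therefore at most $\exp(-(D-1)\varepsilon^2a_k^2/(2a_D^2))\le e^{-\varepsilon^2k/8}$.

For (iv), use $\mathcal K\subset Z_{\mathcal O}+m\mathbb B$, together with (iii) and with (i) for $\beta=1+\varepsilon$. ∎

### 5.3. The Size of $\Lambda$ in a Typical Direction

Lemma 1 gives $\Lambda\le\lambda$ on $\mathbb S(\mathcal V)$. The key step is that $\Lambda$ is typically smaller by a factor $\sqrt d$, as a linear function would be.

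**Lemma 3.** *Let $\mathcal V$ be uniformly random, and let $\theta$ be uniform on $\mathbb S(\mathcal V)$. For $p\ge2$,*
$$\|\Lambda(\theta)_+\|_{L^p}\le C\sqrt{p/d}\;\|\lambda\|_{L^p}.$$

*Proof.* Let $\alpha_n$ be the $L^p$ norm of one coordinate of a uniform point on $\mathbb S^{n-1}$. Then $0<\alpha_n\le C\sqrt{p/n}$.

*Step 1: the derivative of $m$ has rank one.* Regard $m=m(\mathcal W)$ as a function on the Grassmannian. It is Lipschitz, hence differentiable almost everywhere. Tangent vectors at $\mathcal W$ are linear maps $A:\mathcal W\to\mathcal V$, represented by the curves $(I+tA)\mathcal W$.

At a point of differentiability, let $w^\ast\in\mathbb S(\mathcal W)$ attain $m$. Take $z\in\mathcal W$ and set $b_t=(I+tA)(w^\ast+tz)$. Since $\Psi(w^\ast)=0$, inequality (7) gives, for $t>0$,
$$\big(m((I+tA)\mathcal W)-m(\mathcal W)\big)\|b_t\|\le\Psi(b_t)\le t\,h_{\mathcal K}(Aw^\ast+z)+O(t^2).$$
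Divide by $t$, let $t\downarrow0$, and optimize over $z$ using (8). This yields $\mathrm dm(A)\le\lambda\|Aw^\ast\|$ for all $A$. So the linear functional $\mathrm dm$ vanishes whenever $Aw^\ast=0$, and therefore
$$\mathrm dm(A)=\langle y,Aw^\ast\rangle\quad\text{for some }y\in\mathcal V\text{ with }\|y\|\le\lambda. \tag{9}$$

*Step 2: a random closed geodesic.* Given $\mathcal W$, draw $\xi$ uniformly from $\mathbb S(\mathcal W)$, independently of $\theta$. Define
$$\xi_t=\xi\cos t+\theta\sin t,\qquad\theta_t=\theta\cos t-\xi\sin t,\qquad\mathcal W_t=(\mathcal W\cap\xi^\perp)\oplus\mathbb R\xi_t,$$
and let $\varphi(t)=m(\mathcal W_t)$. By invariance of Haar measure, $(\mathcal W_t,\theta_t,\xi_t)$ has the same law for all $t$. Thus $\varphi$ is a stationary, Lipschitz, $\pi$-periodic process.

The velocity of $\mathcal W_t$ is $\theta_t\xi_t^\top$. By (9), for each $t$ we have almost surely $\varphi'(t)=\langle y,\theta_t\rangle\langle w^\ast,\xi_t\rangle$, where $y$ and $w^\ast$ depend only on $\mathcal W_t$. Conditioning on $\mathcal W_t$ gives
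$$\|\varphi'(t)\|_{L^p}\le\alpha_d\,\alpha_k\,\|\lambda\|_{L^p}.$$
Let $H(s)=\sup_{0<|t|\le\pi/2}|\varphi(s+t)-\varphi(s)|/|t|$. The Hardy–Littlewood maximal inequality on the circle gives $\int_0^\pi H^p\le C^p\int_0^\pi|\varphi'|^p$, with $C$ absolute for $p\ge2$. Taking expectations and using stationarity,
$$\|H(0)\|_{L^p}\le C\alpha_d\,\alpha_k\,\|\lambda\|_{L^p}. \tag{10}$$

*Step 3: the geodesic passes through every competitor.* Fix $\mathcal W$, $\theta$ and any $w\in\mathcal W$. Write $w=\|w\|\hat w$ with $\hat w\in\mathbb S(\mathcal W)$, and let $b=\theta+w$. Choose $0<|t|\le\pi/2$ with $\cot t=\langle w,\xi\rangle$. Then
$$b=(w-\langle w,\xi\rangle\xi)+\xi_t/\sin t\in\mathcal W_t .$$
Hence $F(b)\ge\varphi(t)\|b\|$, and so
$$-\Psi(b)\le(\varphi(0)-\varphi(t))\|b\|\le|t|\,H(0)\,\|b\|.$$
Moreover,
$$|t|\le\frac\pi2|\sin t|=\frac{\pi/2}{\sqrt{1+\langle w,\xi\rangle^2}},\qquad\|b\|^2\langle\hat w,\xi\rangle^2\le1+\langle w,\xi\rangle^2 .$$
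It follows that $(-\Psi(b))_+\,|\langle\hat w,\xi\rangle|\le\frac\pi2H(0)$. Taking $p$-th moments in $\xi$ alone,
$$(-\Psi(\theta+w))_+^p\;\alpha_k^p\le(\pi/2)^p\,\mathbb E_\xi H(0)^p.$$
The right-hand side does not depend on $w$, so we may take the supremum over $w$ on the left. Now average over $(\mathcal W,\theta)$ and apply (10). The factor $\alpha_k$ cancels, and the lemma follows. ∎

### 5.4. Proof of Theorem 2

Condition on $\mathcal V$. By (R), we may write $\mathcal P=Q\mathcal P_1$, where $\mathcal P_1\subset\mathcal V$ is fixed and $Q$ is a uniformly random orthogonal map of $\mathcal V$. We have $\omega(\mathcal P_1)=a_d\mu_{\mathcal X}$, and (5) gives $\operatorname{rad}\mathcal P_1\le C\sqrt d\,\mu_{\mathcal X}$. Put
$$\bar\Lambda=\mathbb E_\theta\Lambda(\theta),\qquad Y_u=\Lambda(Qu)-\bar\Lambda\|u\|.$$
We claim that
$$\|Y_u-Y_v\|_{\psi_2}\le C\lambda\|u-v\|/\sqrt d. \tag{11}$$
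For $d\le2$, this follows from Lemma 1 and $|\bar\Lambda|\le\lambda$. For $d\ge3$ we argue as in [13], in three cases.

- Suppose $\|u\|=\|v\|$. Then $x=(u+v)/2$ and $e=(u-v)/2$ are orthogonal. Given $Qx$, the vector $Qe$ is uniform on a sphere of radius $\|e\|$ in a subspace of dimension at least $d-1$. The difference $Y_u-Y_v=\Lambda(Qx+Qe)-\Lambda(Qx-Qe)$ is an odd, $2\lambda$-Lipschitz function of $Qe$. So (S) gives (11).
- Suppose $u$ and $v$ are nonnegative multiples of one unit vector $e$. Then $Y_u-Y_v=(\|u\|-\|v\|)(\Lambda(Qe)-\bar\Lambda)$, and (S) again gives (11).
- In general, assume $0<\|v\|\le\|u\|$ and put $u'=\|v\|u/\|u\|$. Apply the first two cases, noting that $\|u-u'\|\le\|u-v\|$ and $\|u'-v\|\le2\|u-v\|$.

Now $T\le\bar\Lambda_+\operatorname{rad}\mathcal P_1+\sup_{\mathcal P_1}|Y_u|$. We bound the first term by Jensen's inequality and Lemma 3. We bound the second by (T), applied conditionally on $\mathcal V$. For $p\ge2$ this gives
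$$\|T\|_{L^p}\le C\sqrt p\;\mu_{\mathcal X}\|\lambda\|_{L^p}.$$

Always $\lambda\le M+m\le2M$. Lemma 2(iv) with $\varepsilon=1/2$ therefore gives
$$\|\lambda\|_{L^p}\le5Mc_k+4Me^{-k/(32p)}\le C\sqrt p\,Mc_k.$$
Also $\lambda\le2M\epsilon_{\mathcal O}$ by (6). Hence $\|T\|_{L^p}\le ps$, where $s=CM\mu_{\mathcal X}\min\{\epsilon_{\mathcal O},c_k\}$.

Take $p=1/(es)$. If $p\ge2$, Markov's inequality gives $\mathbb P[T\ge1]\le e^{-p}$. If $p<2$, then $8e^{-p}>1$. In both cases Lemma 1 completes the proof. ∎

### 5.5. Proofs of Theorem 3 and Corollary 1

*The outliers.* Fix a $k$-dimensional subspace $\mathcal U\subset n_0^\perp$. Draw $M$ independent uniform points from $\mathbb S(\mathcal U)$, and let $\sigma_j$ be independent random signs. Symmetrization and contraction [17] give, for each choice of sign,
$$\mathbb E\max_{e\in\mathbb S(\mathcal U)}\pm\big(F(e)-Mc_k\big)\le2\,\mathbb E\Big\|\sum_j\sigma_jo_j\Big\|\le2\sqrt M .$$
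Fix a realization for which the minimum $F_-$ and the maximum $F_+$ of $F$ on $\mathbb S(\mathcal U)$ differ by at most $4\sqrt M$. The mean of $F$ on $\mathbb S(\mathcal U)$ is $Mc_k$, so $F_-\le Mc_k\le F_+$. Consequently
$$F_--\delta F_+\ge\rho:=(1-\delta)Mc_k-4\sqrt M .$$

*The smallest angle.* Let $s=\min_{w\in\mathbb S(\mathcal W)}\|\pi_{\mathcal U}w\|$, so that $m\le sF_+$. Since $\dim\mathcal U=\dim\mathcal W$, we also have $s=\min_{e\in\mathbb S(\mathcal U)}\|\pi_{\mathcal W}e\|$. Thus $s$ is the sine of the smallest angle between $\mathcal U$ and $\mathcal V$, and it is almost surely positive.

Choose coordinates in which $\mathcal U=\operatorname{Span}(e_1,\dots,e_k)$. Almost surely, $\mathcal W$ meets $\operatorname{Span}(e_k,\dots,e_D)$ in a line, which is uniformly distributed in that span. This gives $\mathbb Es^2\le1/(d+1)$. Likewise $\mathcal V$ meets $\operatorname{Span}(e_1,\dots,e_{k+1})$ in a uniform line, which gives $\mathbb Es^2\le1/(k+1)$. Therefore
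$$\mathbb P[s>\delta]\le\frac2{\delta^2(D+2)}. \tag{12}$$

*The optimality conditions.* Choose a minimizer $w^\ast$ of $F$ on $\mathbb S(\mathcal W)$ depending only on $\mathcal V$. If (1) has a global solution in $\mathcal W$, then $b=w^\ast$ is one, and $a:=mw^\ast\in\partial f(b)$.

Similarly, let $\tau$ be the minimum of $F$ on $\{w\in\mathcal W:\langle w,n_0\rangle=1\}$, a set that is almost surely nonempty. If (2) has a solution $b\in\mathcal W$, then $a:=\tau n_0\in\partial f(b)$.

In either case $a$ is determined by $\mathcal V$. Since $s>0$, there is a unique $z\in\mathcal U$ with $\pi_{\mathcal W}z=\pi_{\mathcal W}a$. The vector $y=a-z\in\mathcal V$ is then also determined by $\mathcal V$.

Suppose that a solution $b\in\mathcal W$ exists. We have $\partial f(b)=\partial F(b)+Z_{\mathcal X}$, with $\partial F(b)\subset\mathcal U$ and $Z_{\mathcal X}\subset\mathcal V$. So necessarily $z\in\partial F(b)$ and $\|y\|_{\mathcal X}\le1$. Furthermore,
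$$\|z\|\,\|\pi_{\mathcal U}b\|\ge\langle z,b\rangle=F(b)\ge F_-\|\pi_{\mathcal U}b\|,$$
so $\|z\|\ge F_-$. For (1), this gives $\|y\|\ge F_--m\ge\rho$ whenever $s\le\delta$. For (2), it gives $\|y\|\ge\|z\|\ge\rho$, because $n_0\perp\mathcal U$.

By (R), the event $\{\|y\|\ge\rho,\ \|y\|_{\mathcal X}\le1\}$ has probability at most $\mathbb P[\rho\|\theta\|_{\mathcal X}\le1]$. Together with (12), this proves Theorem 3. ∎

*Proof of Corollary 1.* If $M<k$, some unit vector is orthogonal to all the data. Then every global solution has $f=0$ and lies in $\mathcal W$. Hence $M^\ast\ge k$. Theorem 2 gives $M^\ast\ge\sqrt k/(C\mu_{\mathcal X})$, and the lower bound follows.

For the upper bound, write $g=\|g\|\theta$ in $\mathcal V$, with independent factors. Since $\mathbb P[\|g\|\le2a_d]\ge1/2$, (L) implies $\mathbb P[\|\theta\|_{\mathcal X}\le x\mu_{\mathcal X}]\le Cx$ for all $x>0$.

Take $\delta=0.8$ in Theorem 3, so that its second term is below $0.79$. If $M\ge C(k+\sqrt k/\mu_{\mathcal X})$ with $C$ large, then $\rho\ge Mc_k/10$ and the first term is below $0.1$. The failure probability then exceeds $1/10$. ∎

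### 5.6. Proof of Theorem 4

Part (a) follows from Theorem 1 and Lemma 2(iv).

For (b), note that $k\to\infty$ and $c_D/c_k\ge\sqrt{1-\nu}-o(1)$. Let $\beta=\nu^{-1/2}$, and let $b_0$ be a fixed minimizer of $F$ on $\mathbb S^{D-1}$. Apply Lemma 2 with $\varepsilon=k^{-1/4}$, and apply (S) to $\|\pi_{\mathcal V}b_0\|$. With probability tending to one, (i), (iii) and (iv) hold and $\|\pi_{\mathcal V}b_0\|\le\sqrt\nu+o(1)$. We work on this event.

Suppose that $b$ is a global solution with $u=\pi_{\mathcal V}b\ne0$. Since $f(b)\le m$, Lemma 1 gives
$$r_{\mathcal X}\|u\|\le m-F(b)\le-\Psi(b_0)\le\lambda\|\pi_{\mathcal V}b_0\|.$$
As $\lambda\le(2+o(1))r_{\mathcal X}$, we get $\|u\|\le2\sqrt\nu+o(1)$.

Optimality gives $f(b)\,b=z+x$, where $z\in Z_{\mathcal O}$, $x\in\mathcal V$ and $\langle x,u\rangle=\|\mathcal X^\top u\|_1$. Projecting onto $\mathcal W$, and taking the inner product with $u/\|u\|$, we find
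$$\|\pi_{\mathcal W}z\|\le m,\qquad r_{\mathcal X}\le m\|u\|+\|\pi_{\mathcal V}z\|. \tag{13}$$
Lengthen the vector $\pi_{\mathcal V}z$ by $(\beta^2M^2c_D^2-m^2)^{1/2}$. The result lies in $\mathcal V$, within distance $\beta Mc_D$ of $z$. Hence (i) and (iii) give
$$\frac{\|\pi_{\mathcal V}z\|}{Mc_k}\le1+\beta-\sqrt{1-\nu}\,\sqrt{\beta^2-1}+o(1)=1+\sqrt\nu+o(1).$$
Since $c_D\le c_k$, (13) yields $r_{\mathcal X}\le(1+3\sqrt\nu+o(1))Mc_k$. For large $D$ this contradicts the hypothesis. ∎

### 5.7. Proofs of Theorem 5 and Corollary 2

Let $w_1$ minimize $F$ on $\{w\in\mathcal W:\langle w,n_0\rangle=1\}$, with value $\tau$. The optimality conditions of this convex problem give $z\in\partial F(w_1)\subset Z_{\mathcal O}$ such that $y:=z-\tau n_0\in\mathcal V$. Choose $z$ depending only on $\mathcal V$. For every $b$ feasible in (2), with $u=\pi_{\mathcal V}b$,
$$f(b)\ge\|\mathcal X^\top u\|_1+\langle z,b\rangle=\|\mathcal X^\top u\|_1+\tau+\langle y,u\rangle\ge\tau+(1-\|y\|_{\mathcal X})\|\mathcal X^\top u\|_1 .$$
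So (2) succeeds whenever $\|y\|_{\mathcal X}<1$. By Lemma 2(ii), $\|y\|\le Mc_k/(1-\varepsilon)$ except with probability $2e^{-\varepsilon^2k/8}$. Theorem 5 now follows from (R). ∎

In Corollary 2, $r_{\mathcal X}=(1+o(1))Nc_d$, and $\|\theta\|_{\mathcal X}=(1+o(1))/(Nc_d)$ uniformly in $\theta$. Thus $Mc_k\|\theta\|_{\mathcal X}\to t$. Item 1 follows from Theorem 5, and item 2 from Theorem 4 with $\varepsilon$ or $\nu$ small. For item 3, we have $M/k\asymp N/\sqrt{dk}\to\infty$, so $\sqrt M=o(Mc_k)$. Apply Theorem 3 with a fixed $\delta$ satisfying $(1-\delta)t>1$. ∎

## 6. Conclusions

Global optimality in DPCP can be certified from one section of a convex body built from the outliers. In random orientation, the breakdown point is of order $(D-d)+\sqrt{D-d}/\mu_{\mathcal X}$ for every inlier configuration. For well spread inliers, the critical ratio is $c_d/c_{D-d}$ for the linear program, and also for the non-convex problem when $d=o(D)$.

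When $d$ is proportional to $D$, we locate the critical ratio of the non-convex problem only between $c_d/(2c_{D-d})$ and $c_d/c_{D-d}$. Like Theorem 2 of [1], our results concern a single normal vector. Closing the factor of two and treating successive normals remain open.
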